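\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\Clag}{C_{\mathrm{lag}}}

\title{The Exact Coverage Error of Confidence Sequences\\ in Averaged Stochastic Approximation}
\author{Claude}
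\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
We determine the coverage error of asymptotic confidence sequences centered at the averaged iterates of stochastic approximation. Let the step size be $\eta_t=\eta t^{-a}$, and let monitoring start at time $m$ and continue forever. The probability that a two-sided sequence with plug-in covariance ever misses the parameter is $\alpha-C_1(m\eta_m)^{-1/2}+C_2\,m\eta_m^2$ up to smaller terms. We identify both constants, in every fixed dimension and for general smooth boundaries. The first correction comes from the lag of the iterates and has no counterpart of the same order at a fixed time. In well-specified models with curvature, the sequence undercovers for $a<3/5$ and is conservative for $a>3/5$, and the best error is of order $m^{-1/5}$ unless the two corrections cancel. Under misspecification it can undercover for every step size. Finally, we give an online correction of the center whose error exponent is arbitrarily close to $1/2$.
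\end{abstract}

\section{Introduction}

A confidence sequence can be inspected after every observation without losing its error guarantee. \citet{xie2024} brought this tool to stochastic approximation (SA). They centered Gaussian confidence sequences at the averaged iterate $\bar x_t$, estimated the covariance online, and proved that the probability of covering the root $x^*$ at all times $t\ge m$ has a limit of at least $1-\alpha$ as $m\to\infty$.

An experimenter has to choose a finite $m$ and a step size, and this limit gives no guidance on either. In fact, for their boundaries, which do not depend on $m$, the law of the iterated logarithm makes the limit equal to one. The error budget is used only if time is measured in units of $m$, as in \citet{robbins1970} and \citet{waudby2024}. The probability $\alpha_m$ of ever missing $x^*$ then tends to a Brownian crossing probability $\alpha$. The practical questions are how fast it does so, from which side, and for which step size it does so fastest.

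This paper answers all three. For two-sided sequences we prove
\begin{equation}\label{eq:intro}
\alpha_m=\alpha-\frac{C_1+o(1)}{\sqrt{m\eta_m}}+\{C_2+o(1)\}\,m\eta_m^2 .
\end{equation}
The last term is the squared bias of the average. The middle term is specific to continuous monitoring. The recursion needs about $1/\eta_t$ steps to absorb an observation, so the average trails behind the random walk that approximates it. At a fixed time this lag changes the distribution only by order $1/(m\eta_m)$. For a boundary crossing its effect is the square root of that.

\subsection{Our Contributions}

\begin{enumerate}[(i)]
\item We prove \eqref{eq:intro} and its one-sided analogue for nonlinear SA with state-dependent noise, estimated covariance and an infinite horizon (Theorem \ref{thm:main}). The result covers ellipsoids and boxes, with both mixture and iterated-logarithm boundaries.
\item We show that $C_1>0$ in one dimension and in well-specified models, and that $C_1$ can be negative for misspecified stochastic gradient descent (Section \ref{sec:lag}). In one dimension it is proportional to $-\zeta(1/2)$.
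\item We find the best step-size exponents. They are $a=3/5$ with error $m^{-1/5}$ for two-sided sequences, and $a=2/3$ with error $m^{-1/6}$ for one-sided ones (Section \ref{sec:rates}).
\item We remove both error terms by correcting the center, with no oracle calls beyond those of the plug-in method. The error becomes $O(m^{-a/2+\delta})$ for every $\delta>0$ (Section \ref{sec:corrected}).
\end{enumerate}

\subsection{Related Work}

\paragraph{Anytime-valid inference.}
Mixture and iterated-logarithm boundaries are developed in \citet{robbins1970} and \citet{howard2021}. Asymptotic versions with a delayed start appear in \citet{bibaut2022} and \citet{waudby2024}. The procedure studied here is that of \citet{xie2024}, with the covariance estimator of \citet{chen2020}. \citet{aolaritei2026} give nonasymptotic confidence sequences for the optimization error of SGD, which is a different target.

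\paragraph{Gaussian approximation for stochastic approximation.}
Rates in the central limit theorem of \citet{polyak1992} were obtained by \citet{shao2022} and \citet{sheshukova2025}, among others. \citet{belomestny2026} showed that the fixed-time Kolmogorov error can have exact order $m^{1/2-a}+m^{a-1}$, which is at best $m^{-1/4}$. The closest work is \citet{li2026}. They bound the Prokhorov distance between a scalar projection of the partial-sum path on a finite horizon and Brownian motion, with an optimized exponent approaching $1/6$. They identify the lag, which they call algorithmic smoothing, and the nonlinearity as obstructions in that metric. A Prokhorov lower bound does not bound the error of a given confidence sequence from below, and it carries no sign. Theorem \ref{thm:main} gives the sign and the constant, and shows that two-sided coverage converges faster than those path-space bounds suggest. The form of the bias is known; see \citet{dieuleveut2020} for constant step sizes.

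\paragraph{Corrected diffusion approximations.}
The idea of representing a small perturbation of Brownian motion by a shift of the boundary is due to \citet{chernoff1965} and \citet{siegmund1979}. \citet{fuh1997} treated Markov random walks, and \citet{gobet2010} treated Euler schemes in moving domains. We follow their strategy of reducing to a flat boundary. There the correction is an overshoot of a discrete walk. Our approximating process is differentiable and does not overshoot, and the correction comes from its velocity at the crossing. The scalar flat problem is the Milne problem of kinetic theory \citep{marshall1985}, which \citet{hagan1989} used in matched asymptotics for exit times under colored noise.

\section{Problem Setup}

Let $\xi_1,\xi_2,\dots$ be i.i.d., let $g(x)=\E G(x,\xi)\in\R^d$, and suppose $g(x^*)=0$. From a deterministic $x_0$, run
\[
x_t=x_{t-1}-\eta_tG(x_{t-1},\xi_t),\qquad \bar x_t=\frac1t\sum_{j=0}^{t-1}x_j .
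\]

\begin{assumption}[Step size]\label{as:step}
$\eta_t=\eta t^{-a}$ with $\eta>0$ and $1/2<a<1$.
\end{assumption}

\begin{assumption}[Lyapunov function]\label{as:lyap}
There are $c>0$ and a function $U$ with Lipschitz gradient such that $U(0)=0$, $U(z)\ge c\|z\|^2$ and $\nabla U(z)^\top g(x^*+z)\ge cU(z)$ for all $z\in\R^d$.
\end{assumption}

\begin{assumption}[Local smoothness]\label{as:smooth}
The map $g$ is $C^3$ near $x^*$. We write $g(x^*+z)=Hz+Q[zz^\top]+O(\|z\|^3)$ with $Q$ linear. All eigenvalues of $H$ have positive real part.
\end{assumption}

\begin{assumption}[Noise and Jacobian estimate]\label{as:noise}
The matrix $S=\operatorname{Cov}G(x^*,\xi)$ is positive definite. We observe matrices $\bar H(x,\xi)$ with $\E\bar H(x,\xi)=\nabla g(x)$ near $x^*$. For $\Phi\in\{G,\bar H\}$, every $p<\infty$ and all $x$,
\[
\|\Phi(x^*,\xi)\|_{L^p}<\infty,\qquad \|\Phi(x,\xi)-\Phi(x^*,\xi)\|_{L^p}\le C_p\|x-x^*\| .
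\]
\end{assumption}

The target is $Ax^*$, where $A\in\R^{k\times d}$ has rank $k$. Put $V=H^{-1}SH^{-\top}$ and $D=(AVA^\top)^{-1/2}A$. Write $G_j=G(x_{j-1},\xi_j)$ and $\bar H_j=\bar H(x_{j-1},\xi_j)$. The matrix $\widehat D_t$ is obtained from $D$ by replacing $H$ and $S$ with
\[
\widehat H_t=\frac1t\sum_{j\le t}\bar H_j,\qquad \widehat S_t=\frac1t\sum_{j\le t}G_jG_j^\top .
\]
Any convention may be used when a matrix is singular.

Let $N$ be the Euclidean norm or the maximum norm on $\R^k$ (the \emph{two-sided} case), or let $k=1$ and $N(z)=z$ (the \emph{one-sided} case). Given a boundary $f$, the confidence set at time $t\ge m$ consists of all $Ax$ with $N(t\widehat D_t(\bar x_t-x))<\sqrt m f(t/m)$. The probability of ever missing the target is
\begin{equation}\label{eq:alpham}
\alpha_m=\PB\Big(\exists t\ge m\colon\ N\big(t\widehat D_t(\bar x_t-x^*)\big)\ge\sqrt m\,f(t/m)\Big).
\end{equation}
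For a standard Brownian motion $B$ in $\R^k$, let $\tau=\inf\{u\ge1\colon N(B_u)\ge f(u)\}$ and $\alpha=\PB(\tau<\infty)$.

\begin{assumption}[Boundary]\label{as:bound}
We have $f\in C^2[1,\infty)$ and $\alpha<1$. For some $c,C>0$, $f(u)\ge c\sqrt u$ and $|f^{(j)}(u)|\le Cu^{1/2-j}\log^C(eu)$ for $j=0,1,2$.
\end{assumption}

\begin{remark}
All three boundary shapes of \citet{xie2024} satisfy Assumption \ref{as:bound}. Here $\alpha$ is the exact Brownian crossing probability, not an upper bound on it. Our smoothness and moment conditions are stronger than theirs because we identify the error terms. Assumption \ref{as:lyap} is used only to prove $\|x_t-x^*\|_{L^p}=O(\sqrt{\eta_t})$ for all $p$, and may be replaced by that bound. Averaging $x_1,\dots,x_t$ instead changes $t\bar x_t$ by $x_t-x_0$, which does not affect Theorem \ref{thm:main}.
\end{remark}

\section{Expansion of the Time-Uniform Coverage Error}

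The expansion involves three objects. The first is the Brownian survival function
\[
q(u,x)=\PB\big(N(B_v)<f(v)\text{ for all }v\ge u\mid B_u=x\big).
\]
Its spatial gradient at a boundary point is taken from the inside.

The second is the \emph{lag function}. Let $W$ be a Brownian motion with covariance $V$. For $w\in\R^d\setminus\{0\}$ define
\begin{equation}\label{eq:ou}
dY_s=-HY_s\,ds+dW_s,\qquad \chi_s=\int_0^sw^\top HY_r\,dr,\qquad T_L=\inf\{s\colon\chi_s=L\},
\end{equation}
and
\begin{equation}\label{eq:rho}
\rho(w)=\lim_{L\to\infty}\E\big[w^\top Y_{T_L}\big],\qquad \rho(0)=0 .
\end{equation}
We prove that the limit exists and does not depend on the initial value $Y_0$. By scaling and symmetry, $\rho(cw)=|c|\rho(w)$.

The third is the bias vector $b=-(1-a)^{-1}H^{-1}Q[\Sigma]$, where $\Sigma$ solves $H\Sigma+\Sigma H^\top=S$.

\begin{theorem}[Coverage expansion]\label{thm:main}
Suppose Assumptions \ref{as:step}--\ref{as:bound} hold. Put $\theta_m=(m\eta_m)^{-1/2}$, $\mu_m=\sqrt m\,\eta_m$ and
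\[
\Clag=\E\Big[\tau^{a/2}\rho\big(D^\top\nabla q(\tau,B_\tau)\big);\ 1<\tau<\infty\Big].
\]
As $m\to\infty$,
\begin{align*}
\alpha_m&=\alpha-\Clag\theta_m+c_2\|Db\|^2\mu_m^2+o(\theta_m)+O(\|Db\|^4\mu_m^4)&&\text{(two-sided)},\\
\alpha_m&=\alpha-\Clag\theta_m+c_1(Db)\,\mu_m+o(\theta_m)+O(|Db|^2\mu_m^2)&&\text{(one-sided)}.
\end{align*}
The constants $c_1,c_2$ are strictly positive. With $\Xi=B_1+(1-a)\int_1^\infty u^{-a}dB_u$ and $\Xi_1$ its first coordinate, they are
\[
c_1=-\E[\Xi;\ \tau=\infty],\qquad c_2=\frac12\E\Big[\frac{a^2}{2a-1}-\Xi_1^2;\ \tau=\infty\Big].
\]
\end{theorem}

The proof is in Appendix \ref{app:cov}. None of $\Clag,c_1,c_2,b$ depends on $\eta$. Covariance estimation, non-Gaussian noise and the discreteness of time all enter at a smaller order.

\subsection{Proof Idea of Theorem \ref{thm:main}}

Refining the decomposition of \citet{polyak1992}, we show that for some $\gamma<a/2$,
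\[
t(\bar x_t-x^*)=W_t-\underbrace{\int_0^te^{-\eta_tH(t-s)}dW_s}_{\text{lag}}+\underbrace{\eta t^{1-a}b}_{\text{bias}}+O(t^{\gamma+o(1)}).
\]
The remainder can be absorbed into the boundary. The bias is a Cameron--Martin shift of $W$ on the whole half-line, because $a>1/2$. For a symmetric region its first-order effect cancels, which leaves $\mu_m^2$.

The lag is centered, but it is correlated with the time of the crossing. We stop $W$ when it comes within $L$ lag lengths of the boundary, with $L$ a small power of $t$. Over the next $L^3$ relaxation times the boundary is almost flat and the step size almost constant, so the process follows \eqref{eq:ou}. A martingale identity then shows that it survives with the same probability as a Brownian motion started $L+\rho$ lag lengths away. The few paths that survive this window need only a crude estimate afterwards. The key input is a bound on the velocity $Y_{T_L}$ that is uniform in $L$ (Lemma \ref{lem:velocity}).

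\subsection{Analysis of the Lag Term}\label{sec:lag}

Let $\rho_0$ denote \eqref{eq:rho} for $d=1$ and $H=V=w=1$. Put $I_f=\E[\tau^{a/2}\|\nabla q(\tau,B_\tau)\|;\,1<\tau<\infty]$. This number does not depend on the SA model, and it is finite and positive by Lemma \ref{lem:bm}.

\begin{proposition}[Sign of the lag]\label{prop:sign}
We have $\rho_0>0$.
\begin{enumerate}[(i)]
\item If $HS=SH^\top$, then the eigenvalues of $H$ are real, and for $w^\top Vw=1$,
\[
\rho_0\,\lambda_{\max}(H)^{-1/2}\le\rho(w)\le\rho_0\,\lambda_{\min}(H)^{-1/2}.
\]
Hence $\Clag/I_f$ obeys the same bounds, and $\Clag>0$.
\item For $H=\operatorname{diag}(1,2)$ there are $S\succ0$ and $w$ with $\rho(w)<0$. Hence $\Clag<0$ for $A=w^\top$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:lag}. The condition in (i) always holds for $d=1$. It also holds for SGD in well-specified likelihood models and in homoscedastic least squares, where $S$ is a multiple of $H=H^\top$. By (ii), SGD on a quadratic can undercover for every step size once $S$ and $H$ fail to commute.

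\begin{remark}[The value of $\rho_0$]
The Milne problem asks for the solution of $v\partial_xp=\partial_v(vp+\partial_vp)$ on $x>0$ with $p(0,v)=0$ for $v>0$ and $p(x,v)=e^{-v^2/2}(x-v+x_M+o(1))$ as $x\to\infty$. Its extrapolation length is $x_M=-\zeta(1/2)\approx1.4604$ \citep{marshall1985,hagan1989}. For $H=w=1$ and $V=2$, this problem is solved by $e^{-v^2/2}(x-v+\E[Y_{T_x}\mid Y_0=v])$. Thus $\rho_0=-\zeta(1/2)/\sqrt2$, and in one dimension
\[
\Clag=-\zeta(1/2)\,I_f/\sqrt{2H}.
\]
The Chernoff--Siegmund shift for a Brownian motion observed at spacing $h$ is $-\zeta(1/2)\sqrt{h/2\pi}$. So the lag has the same first-order effect as looking only once every $\pi/(H\eta_t)$ steps. No proof below uses the value of $\rho_0$.
\end{remark}

\begin{remark}[Gaussian mixture boundary]
For the Euclidean norm and $f(u)^2=(u+r)\{c+k\log(u+r)\}$, the survival function inside the region is
\[
q(u,x)=1-(u+r)^{-k/2}\exp\Big(\frac{\|x\|^2}{2(u+r)}-\frac c2\Big).
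\]
Hence $I_f=\E[\tau^{a/2}f(\tau)/(\tau+r);\,1<\tau<\infty]$. By rotation invariance, $\Clag$ is $I_f$ times the average of $\rho(D^\top n)$ over unit vectors $n$.
\end{remark}

\subsection{Optimal Coverage Rates}\label{sec:rates}

The next two results follow by comparing $\theta_m\asymp m^{-(1-a)/2}$ with $\mu_m\asymp m^{1/2-a}$. In both we assume the conditions of Theorem \ref{thm:main} and $HS=SH^\top$.

\begin{corollary}[Linear SA]
If $Db=0$, and in particular if $g$ is affine, then $\alpha_m-\alpha\sim-\Clag\theta_m$. The sequence is conservative for all large $m$, and $m^{1/4}|\alpha_m-\alpha|\to\infty$ for every $a\in(1/2,1)$.
\end{corollary}

\begin{corollary}[Nonlinear SA]
Suppose $Db\ne0$.
\begin{enumerate}[(i)]
\item In the two-sided case, for all large $m$, we have $\alpha_m>\alpha$ if $a<3/5$ and $\alpha_m<\alpha$ if $a>3/5$. Moreover
\[
|\alpha_m-\alpha|\asymp m^{-\min\{2a-1,\,(1-a)/2\}},
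\]
except at the single step size given by $a=3/5$ and $\eta^{5/2}=\Clag/(c_2\|Db\|^2)$. The largest exponent is $1/5$, attained at $a=3/5$.
\item In the one-sided case $|\alpha_m-\alpha|\asymp m^{-\min\{a-1/2,\,(1-a)/2\}}$, except for at most one value of $\eta$ at $a=2/3$. The largest exponent is $1/6$, attained at $a=2/3$.
\end{enumerate}
\end{corollary}

For $a>3/5$, the two-sided guarantee is therefore a true inequality at every sufficiently large finite $m$. On the other hand, bringing the level within $\epsilon$ of $\alpha$ requires a starting time of order at least $\epsilon^{-5}$, unless $\eta$ equals one model-dependent value.

\section{Construction of Corrected Confidence Sequences}\label{sec:corrected}

Both error terms can be read off the trajectory. The lag is visible in the sum of the $G_j$, and a Newton step removes it. The bias is visible in the correlation between the Jacobian estimates and the iterates. This leads to the center
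\begin{equation}\label{eq:corrected}
\tilde x_t=\bar x_t-\widehat H_t^{-1}\,\frac1t\sum_{j=1}^t\Big\{G_j-\frac12\bar H_j(x_{j-1}-\bar x_t)\Big\}.
\end{equation}
The recursion is unchanged. Beyond the plug-in method, one stores only the two vectors $\sum_jG_j$ and $\sum_j\bar H_jx_{j-1}$.

\begin{theorem}[Corrected coverage]\label{thm:corrected}
Let $\tilde\alpha_m$ be \eqref{eq:alpham} with $\tilde x_t$ in place of $\bar x_t$. Under Assumptions \ref{as:step}--\ref{as:bound}, in both the one-sided and the two-sided case,
\[
|\tilde\alpha_m-\alpha|=O(m^{-a/2+\delta})\qquad\text{for every }\delta>0 .
\]
\end{theorem}

The error is $o(m^{-1/4})$ for every admissible step size, and no relation between $H$ and $S$ is needed. As $a\to1$ the exponent approaches $1/2$. That is the order of the classical discrete-time correction, which is present even for the mean of i.i.d.\ Gaussians \citep{siegmund1979}.

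\section{Concluding Remarks}

We have identified the leading terms of the time-uniform coverage error in averaged SA, their signs, the best step sizes, and a correction that removes them. The results concern a fixed model with i.i.d.\ data, and we give no explicit threshold for ``large $m$''. Natural next steps are Markovian noise and self-normalized sequences that avoid Jacobian estimates. We also do not know a closed form for $\rho$ when $H$ has several distinct eigenvalues.

\begin{thebibliography}{99}\small
\bibitem[Aolaritei et al.(2026)]{aolaritei2026} Aolaritei, L., L\'evy, L., Bach, F. and Jordan, M. I. (2026). Beyond optimal rates in stochastic optimization: trajectory-adaptive stopping rules. arXiv:2608.25551.
\bibitem[Belomestny et al.(2026)]{belomestny2026} Belomestny, D., Naumov, A. and Samsonov, S. (2026). Lower bounds on inference complexity for Polyak--Ruppert averaged stochastic gradient descent. arXiv:2611.01155.
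\bibitem[Bibaut et al.(2022)]{bibaut2022} Bibaut, A., Kallus, N. and Lindon, M. (2022). Near-optimal non-parametric sequential tests and confidence sequences with possibly dependent observations. arXiv:2212.14411.
\bibitem[Chen et al.(2020)]{chen2020} Chen, X., Lee, J. D., Tong, X. T. and Zhang, Y. (2020). Statistical inference for model parameters in stochastic gradient descent. \emph{Ann. Statist.} 48.
\bibitem[Chernoff(1965)]{chernoff1965} Chernoff, H. (1965). Sequential tests for the mean of a normal distribution IV (discrete case). \emph{Ann. Math. Statist.} 36.
\bibitem[Dieuleveut et al.(2020)]{dieuleveut2020} Dieuleveut, A., Durmus, A. and Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist.} 48.
\bibitem[Fuh(1997)]{fuh1997} Fuh, C.-D. (1997). Corrected diffusion approximations for ruin probabilities in a Markov random walk. \emph{Adv. Appl. Probab.} 29.
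\bibitem[Gobet and Menozzi(2010)]{gobet2010} Gobet, E. and Menozzi, S. (2010). Stopped diffusion processes: boundary corrections and overshoot. \emph{Stochastic Process. Appl.} 120.
\bibitem[G\"otze and Zaitsev(2009)]{gotze2009} G\"otze, F. and Zaitsev, A. Yu. (2009). Bounds for the rate of strong approximation in the multidimensional invariance principle. \emph{Theory Probab. Appl.} 53.
\bibitem[Hagan et al.(1989)]{hagan1989} Hagan, P. S., Doering, C. R. and Levermore, C. D. (1989). Mean exit times for particles driven by weakly colored noise. \emph{SIAM J. Appl. Math.} 49.
\bibitem[Howard et al.(2021)]{howard2021} Howard, S. R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.} 49.
\bibitem[Li et al.(2026)]{li2026} Li, X., Liang, J. and Zhang, Z. (2026). Weak convergence rates for partial-sum processes of nonlinear stochastic approximation. arXiv:2609.40338.
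\bibitem[Lieberman(1996)]{lieberman1996} Lieberman, G. M. (1996). \emph{Second Order Parabolic Differential Equations}. World Scientific.
\bibitem[Lorden(1970)]{lorden1970} Lorden, G. (1970). On excess over the boundary. \emph{Ann. Math. Statist.} 41.
\bibitem[Marshall and Watson(1985)]{marshall1985} Marshall, T. W. and Watson, E. J. (1985). A drop of ink falls from my pen\ldots\ It comes to earth, I know not when. \emph{J. Phys. A} 18.
\bibitem[Polyak and Juditsky(1992)]{polyak1992} Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30.
\bibitem[Robbins and Siegmund(1970)]{robbins1970} Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.} 41.
\bibitem[Shao and Zhang(2022)]{shao2022} Shao, Q.-M. and Zhang, Z.-S. (2022). Berry--Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. \emph{Bernoulli} 28.
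\bibitem[Sheshukova et al.(2025)]{sheshukova2025} Sheshukova, M., Samsonov, S., Belomestny, D., Moulines, \'E., Shao, Q.-M., Zhang, Z.-S. and Naumov, A. (2025). Gaussian approximation and multiplier bootstrap for stochastic gradient descent. arXiv:2502.06719.
\bibitem[Siegmund(1979)]{siegmund1979} Siegmund, D. (1979). Corrected diffusion approximations in certain random walk problems. \emph{Adv. Appl. Probab.} 11.
\bibitem[Waudby-Smith et al.(2024)]{waudby2024} Waudby-Smith, I., Arbour, D., Sinha, R., Kennedy, E. H. and Ramdas, A. (2024). Time-uniform central limit theory and asymptotic confidence sequences. \emph{Ann. Statist.} 52.
\bibitem[Xie et al.(2024)]{xie2024} Xie, C., Jin, K., Liang, J. and Zhang, Z. (2024). Asymptotic time-uniform inference for parameters in averaged stochastic approximation. arXiv:2410.15057.
\end{thebibliography}

\appendix

\section{Proofs Related to Coverage}\label{app:cov}

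Throughout, $m$ is large. The constants $c,C$ are deterministic and may depend on the model, the boundary and any fixed exponents. The symbol $\lambda(u)$ denotes a function of the form $C\log^C(eu)$. All three may change from line to line.

We use three lemmas. Lemmas \ref{lem:approx} and \ref{lem:bm} are proved in Appendix \ref{app:aux}, and Lemma \ref{lem:flat} in Appendix \ref{app:lag}. Extend $\eta_t$ to real $t$, and for a path $z$ define the moving average
\[
(\gK z)(t)=\int_0^t\eta_tHe^{-\eta_tH(t-s)}z_s\,ds .
\]

\begin{lemma}[Gaussian approximation]\label{lem:approx}
Let $\gamma=\max\{(1-a)/2,\,a-1/2\}$, so that $\gamma<a/2$, and let $\delta>0$. On an enlarged space there is a Brownian motion $W$ with covariance $V$ such that, with probability $1-O(1/m)$, for all real $t\ge m$ and $j=\lfloor t\rfloor$,
\begin{align}
\big\|j\widehat D_j(\bar x_j-x^*)-D\{(\gK W)(t)+\eta t^{1-a}b\}\big\|&\le t^{\gamma+\delta},\label{eq:approx1}\\
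\big\|j\widehat D_j(\tilde x_j-x^*)-DW_t\big\|&\le t^{(1-a)/2+\delta}.\label{eq:approx2}
\end{align}
\end{lemma}

\begin{lemma}[Brownian survival]\label{lem:bm}
\leavevmode
\begin{enumerate}[(i)]
\item Fix $s\in[0,1/2)$. Let $r(u)=r_0u^s$ with $0\le r_0\le1$, and let $q_\pm$ be the survival functions for $f\pm r$. Uniformly in $r_0$ and $x$,
\[
q_+(u,x)\le\frac{\lambda(u)}{\sqrt u}\big(f(u)+r(u)-N(x)\big)_+,\qquad (q_+-q_-)(u,x)\le\frac{\lambda(u)}{\sqrt u}\,r(u).
\]
\item On $\{N(x)<f(u)\}$ we have $\|\nabla q\|\le\lambda(u)/\sqrt u$ and $|\partial_uq|+\|\nabla^2q\|\le\lambda(u)/u$. Both $q$ and $\nabla q$ extend continuously to the closure, and $0<I_f<\infty$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Flat boundary]\label{lem:flat}
The limit \eqref{eq:rho} exists and $\rho$ is continuous. In the model \eqref{eq:ou}, put $\beta=w^\top W$ and
\[
F_h=\{\beta_s-w^\top Y_s<L+h\text{ for all }s\le L^3\}.
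\]
As $L\to\infty$, uniformly over $w^\top Vw=1$, $\|Y_0\|\le L^{1/4}$ and $|h|\le1$,
\[
\PB(F_h)=O(L^{-1/2}),\qquad \E\big[(L-\beta_{L^3})_+;\,F_h\big]=L+\rho(w)+O(|h|+L^{-1/8}).
\]
\end{lemma}

\subsection{Boundary Crossing for the Lagged Brownian Motion}

We measure time in units of $m$. Put $\vartheta(u)=\theta_mu^{-(1-a)/2}$ and $\ell(u)=\sqrt u\,\vartheta(u)$, so that $\ell(u)^{-2}=m\eta_{mu}$. For a Brownian motion $W$ with covariance $V$, the process $B=DW$ is standard. Define
\begin{equation}\label{eq:J}
J(u,l)=\int_0^ue^{-H(u-s)/l^2}dW_s
=e^{-Hu/l^2}W_u+\int_0^u\frac{H}{l^2}e^{-H(u-s)/l^2}(W_u-W_s)\,ds
\end{equation}
and $X_u=B_u-DJ(u,\ell(u))$. Fix $\kappa\in(0,1/2]$, and let
\[
E_0=\{\tau=\infty\},\qquad E_\pm=\big\{N(X_u)<f(u)\pm\ell(u)\vartheta(u)^\kappa\text{ for all }u\ge1\big\}.
\]

\begin{proposition}\label{prop:gauss}
We have $\PB(E_\pm)=\PB(E_0)+\Clag\theta_m+o(\theta_m)$. Also $\PB(E_\pm\triangle E_0)=O(\theta_m^{1-\delta})$ for every $\delta>0$.
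\end{proposition}

\begin{proof}
We may assume $\delta\le1/100$.

\emph{Step 1: a crude comparison.} Let $\gG$ be the event that
\[
\|W_u-W_s\|\le\vartheta(u)^{-\delta/2}\big(\sqrt{u-s}+\ell(u)\big)\quad\text{for all }u\ge1,\ 0\le s\le u .
\]
For $u\in[2^j,2^{j+1}]$, cover $[0,2^{j+1}]$ by a grid of mesh $\ell(2^j)^2$. A union bound over cells and pairs of grid points bounds the failure probability by $C\vartheta(2^j)^{-4}\exp(-c\vartheta(2^j)^{-\delta})$. Summing over $j$ gives $\PB(\gG^c)=O(\theta_m^2)$.

Since $\|e^{-Hs}\|\le Ce^{-cs}$, formula \eqref{eq:J} gives, on $\gG$,
\begin{equation}\label{eq:Jbound}
\|J(u,l)\|+l\|\partial_lJ(u,l)\|\le Cl\,\vartheta(u)^{-\delta/2}\qquad\text{for }\ell(u)/2\le l\le\ell(u).
\end{equation}
Take $r(u)=\ell(u)\vartheta(u)^{-\delta}$ in Lemma \ref{lem:bm}(i). On $\gG$, the constraint of $E_\pm$ at time $u$ follows from $N(B_u)<f(u)-r(u)$, and it implies $N(B_u)<f(u)+r(u)$. The same holds for $E_0$. Hence
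\[
\PB(E_\pm\triangle E_0)\le\PB(\gG^c)+\E(q_+-q_-)(1,B_1)=O(\theta_m^{1-\delta}).
\]

\emph{Step 2: entering the boundary layer.} Let
\[
\sigma=\inf\big\{u\ge1\colon N(B_u)\ge f(u)-\ell(u)\vartheta(u)^{-1/8}\big\}.
\]
On $\gG$ no constraint is violated before $\sigma$, so $E_\pm$ and $E_0$ both occur on $\gG\cap\{\sigma=\infty\}$. As $N(B_1)$ has a bounded density, Lemma \ref{lem:bm}(i) gives $\E[q_+(1,B_1);\sigma=1]=O(\theta_m^{7/4})$. So $\{\sigma=1\}$ contributes $o(\theta_m)$ to both probabilities.

Now condition on $\gF_\sigma$, with $1<\sigma<\infty$. Write $\vartheta,\ell,\lambda$ for the values at $\sigma$, and note that $\lambda\le C\log^C(1/\vartheta)$. Put
\[
L=\vartheta^{-1/8},\qquad R=\ell L^2,\qquad v=\sigma+\ell^2L^3 .
\]
Then $v-\sigma\le R^2$, $R^2/\sigma=\vartheta^{3/2}$ and $R^2/\sqrt\sigma=\ell\vartheta^{1/2}$.

Let $n$ be the outward unit normal associated with $B_\sigma$. In the three cases it is $B_\sigma/\|B_\sigma\|$, the signed basis vector of a coordinate of largest modulus, or $1$. The point $x^\circ=B_\sigma+\ell Ln$ lies on the boundary at time $\sigma$. Since $q$ vanishes on the boundary, $\nabla q(\sigma,x^\circ)=-\varkappa n$ with $0\le\varkappa\ell\le\lambda\vartheta$. Put $w=D^\top n$, so that $w^\top Vw=1$.

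For the maximum norm, a second coordinate of $B_\sigma$ may be within $4R$ of $\pm f(\sigma)$. Both $q$ and $q_+$ are products of their one-dimensional versions. In this corner case Lemma \ref{lem:bm} therefore gives
\begin{equation}\label{eq:corner}
q_+(\sigma,B_\sigma)+\varkappa\ell\le\lambda R^2/\sigma=\lambda\vartheta^{3/2}.
\end{equation}
In Steps 3 and 4 we assume that this case does not occur.

\emph{Step 3: flattening.} For $\|x-B_\sigma\|\le R$ and $\sigma\le u\le v$ we have
\begin{align}
N(x)-f(u)&=n^\top(x-B_\sigma)-\ell L+O(\lambda\ell\vartheta^{1/2}),\label{eq:flatN}\\
q(u,x)&=\varkappa\big(\ell L-n^\top(x-B_\sigma)\big)_++O(\lambda\vartheta^{3/2}).\label{eq:flatq}
\end{align}
The first is Taylor's formula with Assumption \ref{as:bound}. For the second, $q$ is Lipschitz in time with constant $\lambda/\sigma$, so we may take $u=\sigma$. If $N(x)<f(\sigma)$, expand $q(\sigma,\cdot)$ at $x^\circ$ within the convex region, using Lemma \ref{lem:bm}(ii). Otherwise $q(\sigma,x)=0$, and \eqref{eq:flatN} bounds the positive part.

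The process $W'_s=(W_{\sigma+\ell^2s}-W_\sigma)/\ell$ is a Brownian motion with covariance $V$, independent of $\gF_\sigma$. The process $Y_s=J(\sigma+\ell^2s,\ell)/\ell$ solves \eqref{eq:ou} driven by $W'$. Put $\beta=w^\top W'$. By \eqref{eq:Jbound}, the $\gF_\sigma$-measurable event $\{\|Y_0\|>L^{1/4}\}$ lies in $\gG^c$, and we discard it.

Let $u=\sigma+\ell^2s$ with $s\le L^3$. On $\gG$ we have $\|X_u-B_\sigma\|\le R$. Also $0\le\ell(u)-\ell\le\ell\vartheta^2L^3$, so \eqref{eq:Jbound} gives $\|J(u,\ell(u))-\ell Y_s\|\le\ell\vartheta$. With $h=\vartheta^{\kappa/2}$, \eqref{eq:flatN} yields
\[
\left|\frac{N(X_u)-f(u)\mp\ell(u)\vartheta(u)^\kappa}{\ell}-(\beta_s-w^\top Y_s-L)\right|\le h .
\]
Thus, on $\gG$, each of $E_+$ and $E_-$ lies between the two events
\begin{equation}\label{eq:sandwich}
F_{\pm h}\cap\{N(B_u)<f(u)\pm r(u)\text{ for all }u\ge v\}.
\end{equation}

\emph{Step 4: evaluating the two bounds.} Given $\gF_\sigma$, the events \eqref{eq:sandwich} have probabilities $\E[q_\pm(v,B_v);F_{\pm h}\mid\gF_\sigma]$. By Lemmas \ref{lem:bm}(i) and \ref{lem:flat}, replacing $q_\pm$ by $q$ costs at most
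\[
\lambda\vartheta^{1-\delta}L^{-1/2}=\lambda\vartheta^{17/16-\delta}.
\]
The conditional probability that $\|B_v-B_\sigma\|>R$ is at most $Ce^{-cL}$. So \eqref{eq:flatq} and Lemma \ref{lem:flat} show that both probabilities equal
\[
\varkappa\ell\,\E\big[(L-\beta_{L^3})_+;F_{\pm h}\mid\gF_\sigma\big]+O(\vartheta^{1+c})=\varkappa\ell\{L+\rho(w)\}+O(\vartheta^{1+c}).
\]
By \eqref{eq:flatq} again, $\PB(E_0\mid\gF_\sigma)=q(\sigma,B_\sigma)=\varkappa\ell L+O(\vartheta^{1+c})$. The difference is $\varkappa\ell\rho(w)+O(\vartheta^{1+c})$.

\emph{Step 5: the limit.} In the corner case the same formula for the difference holds, since \eqref{eq:corner} makes every term $O(\vartheta^{1+c})$. Take expectations and use $\vartheta\le\theta_m$ and $\ell=\theta_m\sigma^{a/2}$. This gives
\[
\PB(E_\pm)-\PB(E_0)=\theta_m\E\big[\sigma^{a/2}\rho(D^\top\nabla q(\sigma,x^\circ));\,1<\sigma<\infty\big]+o(\theta_m).
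\]
We have $\sigma\le\tau$, and the width of the layer tends to zero locally uniformly. Hence $\sigma\to\tau$, and $x^\circ\to B_\tau$ on $\{1<\tau<\infty\}$. The integrand is at most $\lambda(\sigma)\sigma^{-(1-a)/2}$ in modulus, which is bounded and tends to zero when $\tau=\infty$. By continuity of $\rho$ and $\nabla q$ and bounded convergence, the expectation tends to $\Clag$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Reduction to the Gaussian problem.}
Let $\phi(u)=\min\{u,u^{1-a}\}$ and $d_s=\sqrt m\,\mu_m\phi(s/m)b$. For $t\ge m$ we have $d_t=\eta t^{1-a}b$. Concavity of $\phi$ gives $\|d_t-d_s\|\le\eta_t\|b\|(t-s)$ for $s\le t$, so $\|(\gK d)(t)-d_t\|\le C$. In \eqref{eq:approx1} we may therefore replace the term in braces by $\gK(W+d)(t)$, at the cost of a constant factor.

By \eqref{eq:J}, $m^{-1/2}D\gK(W+d)(mu)$ is the process $X_u$ built from the path $m^{-1/2}W_{mu}+\mu_m\phi(u)b$. Call the law of this path $\PB'$. Since $\sqrt m\,\ell(t/m)=\eta^{-1/2}t^{a/2}$ and $\gamma<a/2$, we can choose $\delta,\kappa>0$ so that
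\[
Ct^{\gamma+\delta}\le\sqrt m\,\ell(t/m)\vartheta(t/m)^\kappa\qquad(t\ge m).
\]
The function $N$ is $1$-Lipschitz, and $\sqrt mf(t/m)$ changes by $O(1)$ between consecutive integers. Consequently
\[
\PB'(E_-)-O(1/m)\le1-\alpha_m\le\PB'(E_+)+O(1/m).
\]

\paragraph{Separating the two effects.}
We have $\varsigma^2:=\int_0^\infty\phi'(u)^2du=a^2/(2a-1)<\infty$. By the Cameron--Martin theorem, $\PB'$ has a density $\Lambda$ with respect to the law of $W$, and $\|\Lambda-1\|_{L^p}\le C_p\mu_m$. H\"older's inequality and Proposition \ref{prop:gauss} give
\[
\big|\E[(\Lambda-1)(1_{E_\pm}-1_{E_0})]\big|\le C\mu_m\theta_m^{(1-\delta)(1-1/p)} .
\]
This is $o(\theta_m)$ for small $\delta$ and large $p$, because $\mu_m$ is a negative power of $m$. Hence $\PB'(E_\pm)=\PB'(E_0)+\Clag\theta_m+o(\theta_m)$, that is,
\[
\alpha_m=\gA(\mu_mDb)-\Clag\theta_m+o(\theta_m),\qquad
\gA(z)=1-\E\big[e^{z^\top\Xi-\varsigma^2\|z\|^2/2};\ \tau=\infty\big].
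\]

\paragraph{The bias term.}
The function $\gA$ is smooth and $\gA(0)=\alpha$. In the one-sided case $\gA(z)=\alpha+c_1z+O(z^2)$. In the two-sided case $\gA$ is invariant under permutations and sign changes of the coordinates, so $\gA(z)=\alpha+c_2\|z\|^2+O(\|z\|^4)$.

It remains to prove positivity. Write $B=B^\perp+\varsigma^{-2}\Xi_1\phi\,e_1$, where $B^\perp$ is centered Gaussian and independent of $\Xi_1$. Let $p(x)=\PB(\tau=\infty\mid\Xi_1=x)$. Then $\E p(\Xi_1)=1-\alpha>0$, and the constraint at $u=1$ forces $p(x)\to0$ as $x\to\infty$. So $p(\Xi_1)$ is not almost surely constant. In the one-sided case $p$ is nonincreasing, which gives $c_1=-\operatorname{Cov}(\Xi_1,p(\Xi_1))>0$. In the two-sided case Anderson's inequality shows that $p$ is even and nonincreasing in $|x|$, which gives $c_2=-\frac12\operatorname{Cov}(\Xi_1^2,p(\Xi_1))>0$. \qed

\subsection{Proof of Theorem \ref{thm:corrected}}

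Take $\delta<a/2$ and $r(u)=2m^{-a/2+\delta}u^{(1-a)/2+\delta}$. By \eqref{eq:approx2}, up to $O(1/m)$, the number $1-\tilde\alpha_m$ lies between $\E q_-(1,B_1)$ and $\E q_+(1,B_1)$. So does $1-\alpha$. By Lemma \ref{lem:bm}(i), these two bounds differ by $O(m^{-a/2+\delta})$. \qed

\section{Proofs Related to the Lag Function}\label{app:lag}

We work in the model \eqref{eq:ou} with $w^\top Vw=1$, and constants are uniform in $w$. Let $\PB_y$ be the law given $Y_0=y$. The process $\beta=w^\top W$ is a standard Brownian motion, and
\begin{equation}\label{eq:chi}
\chi_s=\beta_s-w^\top(Y_s-Y_0).
\end{equation}
Let $\omega_j=\sup_{j\le s\le j+1}\|W_s-W_j\|$. Integration by parts on each unit interval gives
\begin{equation}\label{eq:Ybound}
\|Y_s\|\le C\|y\|+C\sum_{i\le j}e^{-c(j-i)}\omega_i\qquad(j\le s\le j+1).
\end{equation}
In particular $Y_s=o(\sqrt s)$ almost surely, so $T_L<\infty$. Combining \eqref{eq:chi} and \eqref{eq:Ybound} with the reflection principle, for large $L$ and $\|y\|\le\sqrt L$,
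\begin{equation}\label{eq:time}
\PB_y(T_L\le L^{3/2})\le Ce^{-c\sqrt L},\qquad \PB_y(T_L>L^3/2)\le CL^{-1/2}.
\end{equation}

\subsection{The Velocity at First Passage}

The next lemma plays the role that the overshoot bound of \citet{lorden1970} plays for random walks.

\begin{lemma}\label{lem:velocity}
For all $L>0$ and $r\ge1+\|y\|$, we have $\PB_y(\|Y_{T_L}\|>Cr)\le Ce^{-cr^2}$.
\end{lemma}

\begin{proof}
For $R\ge1$, call an integer $j$ an \emph{$R$-visit} if $j\le T_L$ and $L-\chi_j+\|Y_j\|\le R$. This event is $\gF_j$-measurable. Given an $R$-visit, \eqref{eq:chi} shows that $\chi_{j+s}-L$ is conditionally Gaussian, with mean at least $-CR$ and standard deviation at least $\sqrt s-C$. For $s=\lceil C'R^2\rceil$ it is positive with probability at least $1/4$, and then there are no visits from time $j+s$ on. So the expected number of $R$-visits is at most $CR^2$.

Let $n=\lfloor T_L\rfloor$ and $\Omega=\max_{j\le n}\omega_j/(1+n-j)$. By \eqref{eq:Ybound},
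\[
\|Y_s\|\le C\|y\|+C\Omega(1+n-j)\qquad(j\le n,\ j\le s\le j+1).
\]
Hence $\|Y_{T_L}\|\le C(\|y\|+\Omega)$. Suppose $r<\Omega\le2r$, with the maximum attained at $j=n-l$. Then $\|Y_j\|\le Cr(1+l)$ and $L-\chi_j\le C\int_j^{T_L}\|Y_s\|ds\le Cr(1+l)^2$. So $j$ is a $Cr(1+l)^2$-visit, and $\omega_j>r(1+l)$. Since $\omega_j$ is independent of $\gF_j$, summing over $j$ and $l$ gives
\[
\PB_y(r<\Omega\le2r)\le\sum_{l\ge0}Cr^2(1+l)^4e^{-cr^2(1+l)^2}\le Ce^{-c'r^2}.
\]
Summing this over $r,2r,4r,\dots$ completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:flat}}

\paragraph{Existence of the limit.}
Let $\psi(L,y)=\E_y[w^\top Y_{T_L}]$. By Lemma \ref{lem:velocity}, $\|Y_{T_L}\|_{L^2}\le C(1+\|y\|)$, so $|\psi(L,y)|\le C(1+\|y\|)$.

Take $\|y\|\le\sqrt L$ and $s=L^{3/2}$. Put $\Psi(x,z)=\psi(L-x,z)$ for $x<L$, and $\Psi(x,z)=0$ otherwise. The Markov property and \eqref{eq:time} give
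\[
\psi(L,y)=\E_y\Psi(\chi_s,Y_s)+O(L^{-1}).
\]
By \eqref{eq:chi}, the pair $(\chi_s,Y_s)$ is the image of $((\beta_s+w^\top y)/\sqrt s,\,Y_s)$ under a linear map that does not involve $y$. The latter vector is Gaussian. Its covariance does not depend on $y$ and converges to a nonsingular block-diagonal matrix. Its mean has norm at most $C\|y\|/\sqrt s\le CL^{-1/4}$. So its laws under $\PB_y$ and $\PB_0$ are within $CL^{-1/4}$ in total variation. Since $\Psi(\chi_s,Y_s)$ is bounded in $L^2$ under both laws, Cauchy--Schwarz gives $|\psi(L,y)-\psi(L,0)|\le CL^{-1/8}$.

The strong Markov property and Lemma \ref{lem:velocity} now give, for every $L'>0$,
\[
\psi(L+L',0)=\E_0\psi(L,Y_{T_{L'}})=\psi(L,0)+O(L^{-1/8}).
\]
Thus the limit $\rho(w)$ exists, and
\begin{equation}\label{eq:psi}
|\psi(L,y)-\rho(w)|\le CL^{-1/8}\qquad(\|y\|\le\sqrt L).
\end{equation}

\paragraph{The two estimates.}
Put $s=L^3$, $L'=L+h+w^\top y$ and $T=T_{L'}$. Then $F_h=\{T>s\}$, so \eqref{eq:time} gives $\PB(F_h)=O(L^{-1/2})$. By \eqref{eq:chi}, $\beta_T=L+h+w^\top Y_T$. Optional stopping at $T\wedge s$ yields
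\[
\E[L+h-\beta_s;F_h]=L+h+\psi(L',y)-\E[w^\top Y_T;F_h].
\]
On $F_h$, both $|\E[w^\top Y_T\mid\gF_s]|$ and the negative part of $L+h-\beta_s$ are at most $C(1+\|Y_s\|)$. Their contributions are $O(\PB(F_h)^{1/2})=O(L^{-1/4})$. Now apply \eqref{eq:psi}.

\paragraph{Continuity.}
Fix $w$ and $L$, and take $y=0$. Choose $|h|\le L^{-1/8}$ such that $\max_{s\le L^3}\chi_s$ has no atom at $L+h$. Then $\E[(L-\beta_{L^3})_+;F_h]-L$ is continuous at $w$ as a function of the direction, and it is uniformly within $CL^{-1/8}$ of $\rho$. Let $L\to\infty$. Homogeneity extends continuity to $\R^d$. \qed

\subsection{Proof of Proposition \ref{prop:sign}}

\paragraph{Positivity of $\rho_0$.}
Here $\chi'=Y$, so $Y_{T_L}\ge0$ and $\psi\ge0$. Let $0\le y\le R$. With probability at least $c(R)>0$, $Y$ exceeds $1$ before $\chi$ reaches $1/2$ and then stays above $1$ for a unit of time. On this event $Y_{T_1}\ge1$, so $\psi(1,y)\ge c(R)$. We have $\rho_0=\lim_L\E_0\psi(1,Y_{T_L})$, and the family $(Y_{T_L})$ is tight by Lemma \ref{lem:velocity}. Hence $\rho_0>0$.

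\paragraph{A formula through expected maxima.}
Give $Y_0$ its stationary law, and let $\mathsf e_\nu$ be an independent exponential time of rate $\nu^2/2$. We claim that
\begin{equation}\label{eq:max}
\rho(w)=\lim_{\nu\downarrow0}\Big\{\frac1\nu-\E\max_{s\le\mathsf e_\nu}\chi_s\Big\}.
\end{equation}
Put $O_L=w^\top(Y_{T_L}-Y_0)$ and $\Pi_L=e^{-\nu^2T_L/2}$. By Lemma \ref{lem:velocity}, $O_L$ has sub-Gaussian tails uniformly in $L$. Under the exponential tilt that gives $\beta$ the drift $\nu$, the time $T_L$ is finite. Wald's identity therefore gives
\begin{equation}\label{eq:wald}
\E[\Pi_Le^{\nu O_L}\mid Y_0]=e^{-\nu L}.
\end{equation}
Also $\E\max_{s\le\mathsf e_\nu}\chi_s=\int_0^\infty\E\Pi_L\,dL$. Substituting $L=x/\nu$, the expression in braces equals
\[
\int_0^\infty\E\Big[\Pi_{x/\nu}\,\frac{e^{\nu O_{x/\nu}}-1}{\nu}\Big]dx .
\]
By \eqref{eq:wald} and Cauchy--Schwarz, $\E\Pi_L^2\le\E\Pi_L^{1/2}\le Ce^{-x/2}$. So the integrand is at most $Ce^{-x/4}$ in modulus.

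Fix $x>0$ and let $\nu\to0$. The integrand is $\E[\Pi_LO_L]+o(1)$. By \eqref{eq:wald}, $\E[\Pi_L\mid Y_0]\to e^{-x}$, so $\E[\Pi_Lw^\top Y_0]\to0$. Put $L^-=L-\sqrt L$. By Lemma \ref{lem:velocity} and \eqref{eq:time}, $T_L-T_{L^-}\le L^{3/2}$ with probability tending to one, so $\Pi_L-\Pi_{L^-}\to0$ in $L^2$. The strong Markov property and \eqref{eq:psi} give
\[
\E[\Pi_Lw^\top Y_{T_L}]=\E\big[\Pi_{L^-}\psi(\sqrt L,Y_{T_{L^-}})\big]+o(1)\to e^{-x}\rho(w).
\]
Dominated convergence proves \eqref{eq:max}.

\paragraph{Proof of (i).}
Consider the scalar model with $V=w=1$ and $H=z>0$. By scaling, its lag constant is $\rho_0/\sqrt z$. In stationarity, an increment of $\chi$ over a time $t$ has variance
\[
v_z(t)=t-(1-e^{-zt})/z,
\]
which increases with $z$. The condition $HS=SH^\top$ is equivalent to $HV=VH^\top$, so $V^{-1/2}HV^{1/2}$ is symmetric. Diagonalizing it writes $\chi$ as a combination of independent scalar models. Its increment variance is then a convex combination of the $v_z(t)$ over the eigenvalues $z$ of $H$. By the Sudakov--Fernique inequality, a centered Gaussian process with larger increment variances has a larger expected maximum. The bounds follow from \eqref{eq:max}. The statement about $\Clag$ uses $DVD^\top=I$.

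\paragraph{Proof of (ii).}
Take $V=I_2$, $w=e_1$ and $H=\left(\begin{smallmatrix}1&K\\0&2\end{smallmatrix}\right)$, so that $S=HH^\top$. Write $\rho_{(K)}$ for the lag constant. In stationarity $\chi_s=\chi_s^0+K(Z_s-Z_0)$. Here $\chi^0$ is the scalar model with $z=1$, and
\[
Z_s=\int_{-\infty}^s\big(e^{-(s-r)}-e^{-2(s-r)}\big)dW^{(2)}_r
\]
is independent of $\chi^0$. The covariance of $Z$ at lag $t$ is $e^{-t}/6-e^{-2t}/12$. Hence the increment variance of $\chi$ is $v_1(t)+K^2(1-e^{-t})^2/6$, which equals $v_2(t)$ at $K=\sqrt3$. So $\rho_{(0)}=\rho_0$ and $\rho_{(\sqrt3)}=\rho_0/\sqrt2$. By \eqref{eq:max}, $\rho_{(K)}$ is concave in $K$, and therefore
\[
\rho_{(6)}\le\rho_0\big\{1-2\sqrt3\,(1-2^{-1/2})\big\}<0 .
\]
A linear change of coordinates turns $H$ into $\operatorname{diag}(1,2)$. Transforming $S$ and $w$ accordingly leaves $\chi$ unchanged. \qed

\section{Auxiliary Lemmas and Proofs}\label{app:aux}

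\subsection{Proof of Lemma \ref{lem:approx}}

Write $O_*(r_t)$ for a term whose $L^p$ norm is at most $C_pr_t$ for every $p$. Martingale sums are bounded by Burkholder's inequality, $\|\sum_jd_j\|_{L^p}\le C_p(\sum_j\|d_j\|_{L^p}^2)^{1/2}$ for $p\ge2$. Put $\Delta_t=x_t-x^*$ and $\gamma_0=(1-a)/2$. Since $a>1/2$, we have $\sum_{j\le t}j^{-3a/2}=O(t^{\gamma_0})$.

\paragraph{Moments of the iterates.}
Let $U_t=U(\Delta_t)$ and $d_t=U_t-U_{t-1}$. Assumptions \ref{as:lyap} and \ref{as:noise} give
\[
\E[d_t\mid\gF_{t-1}]\le-c\eta_tU_{t-1}+C\eta_t^2(1+U_{t-1}).
\]
They also bound the conditional $L^p$ norm of $d_t$ by $C_p(\eta_tU_{t-1}^{1/2}+\eta_tU_{t-1}+\eta_t^2)$. For an integer $p\ge2$,
\[
U_t^p\le U_{t-1}^p+pU_{t-1}^{p-1}d_t+C(U_{t-1}^{p-2}d_t^2+|d_t|^p).
\]
By Young's inequality, $\E U_t^p\le(1-c\eta_t)\E U_{t-1}^p+C\eta_t^{p+1}$ for large $t$. As $\eta_{t-1}/\eta_t=1+o(\eta_t)$, induction gives $\E U_t^p=O(\eta_t^p)$. Thus $\Delta_t=O_*(t^{-a/2})$.

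\paragraph{Decomposition.}
Put $\varepsilon_j=-G(x^*,\xi_j)$ and $r_j=g(x_{j-1})-H\Delta_{j-1}$, and write
\[
G_j=H\Delta_{j-1}+r_j-\varepsilon_j-e_j .
\]
The $e_j$ are martingale differences with $e_j=O_*(j^{-a/2})$. Since $\|g(x^*+z)\|\le C\|z\|$, the Taylor remainder bound of Assumption \ref{as:smooth} holds for all $z$. Hence $r_j=Q[\Delta_{j-1}\Delta_{j-1}^\top]+O_*(j^{-3a/2})$. Define
\[
Z_t=t(\bar x_t-x^*),\quad M_t=\sum_{j\le t}H^{-1}\varepsilon_j,\quad \Gamma_t=\sum_{j\le t}G_j,\quad P_t=\sum_{j\le t}\Delta_{j-1}\Delta_{j-1}^\top .
\]
Summation gives
\begin{equation}\label{eq:decomp}
Z_t=M_t+H^{-1}(\Gamma_t-Q[P_t])+O_*(t^{\gamma_0}).
\end{equation}
Let $k_j=(j^a-(j-1)^a)/\eta$. Since $G_j=(\Delta_{j-1}-\Delta_j)/\eta_j$,
\[
\Gamma_t=-\Delta_t/\eta_t+\sum_{j\le t}k_j\Delta_{j-1}.
\]
Here $k_j=O(j^{a-1})$ and $k_j-k_{j+1}=O(j^{a-2})$. Suppose $Z_t=O_*(t^s)$ with $s\ge1/2$. Summation by parts bounds the last sum by $O_*(t^{s+a-1})$, and then \eqref{eq:decomp} gives $Z_t=O_*(t^{1/2}+t^{s+a-1})$. Starting from $s=1$ and iterating finitely often, we obtain
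\begin{equation}\label{eq:Gamma}
Z_t=O_*(t^{1/2}),\qquad \Gamma_t=-\Delta_t/\eta_t+O_*(t^{a-1/2})=O_*(t^{a/2}).
\end{equation}

\paragraph{The bias.}
Sum over $j\le t$ the identity
\[
\eta_j^{-1}(\Delta_j\Delta_j^\top-\Delta_{j-1}\Delta_{j-1}^\top)=-G_j\Delta_{j-1}^\top-\Delta_{j-1}G_j^\top+\eta_jG_jG_j^\top .
\]
The left side sums to $\Delta_t\Delta_t^\top/\eta_t-\sum_jk_j\Delta_{j-1}\Delta_{j-1}^\top=O_*(\log(et))$. On the right,
\[
\sum_{j\le t}G_j\Delta_{j-1}^\top=HP_t+O_*(t^{\gamma_0}),\qquad
\sum_{j\le t}\eta_jG_jG_j^\top=\frac{\eta t^{1-a}}{1-a}S+O_*(t^{\gamma_0}).
\]
The map $P\mapsto HP+PH^\top$ is invertible, so
\begin{equation}\label{eq:bias}
-H^{-1}Q[P_t]=\eta t^{1-a}b+O_*(t^{\gamma_0}).
\end{equation}

\paragraph{The lag.}
The vectors $y_j=\Delta_j/\eta_j=O_*(j^{a/2})$ satisfy
\[
y_j=(\eta_{j-1}/\eta_j)(I-\eta_jH)y_{j-1}+\varepsilon_j+e_j-r_j .
\]
For $t/2<j\le t$, the matrix multiplying $y_{j-1}$ differs from $e^{-\eta_tH}$ by $O(t^{-1}\{1+\eta_t(t-j)\})$. Unroll the recursion with the fixed matrix $e^{-\eta_tH}$. These differences contribute $O_*(t^{3a/2-1})$. The $e_j$ and the $r_j$ contribute $O_*(1)$, and terms from before time $t/2$ are exponentially small. As $3a/2-1<\gamma$,
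\[
y_t=\sum_{j\le t}e^{-\eta_tH(t-j)}\varepsilon_j+O_*(t^\gamma).
\]
Extend $M$ to real times as a step function. Then $(\gK M)(t)=\sum_{j\le t}(I-e^{-\eta_tH(t-j)})H^{-1}\varepsilon_j$. Together with \eqref{eq:decomp}--\eqref{eq:bias}, this gives
\begin{equation}\label{eq:Z}
Z_t=(\gK M)(t)+\eta t^{1-a}b+O_*(t^\gamma).
\end{equation}

\paragraph{The estimators.}
Assumption \ref{as:noise} and the moment bound show that $\widehat H_t-H$ and $\widehat S_t-S$ are $O_*(t^{-a/2})$. Assumptions \ref{as:smooth} and \ref{as:noise} also give $(\E\bar H(x^*+z,\xi)-H)z=2Q[zz^\top]+O(\|z\|^3)$ for all $z$. Separating the martingale part, we get
\[
\sum_{j\le t}\bar H_j(x_{j-1}-\bar x_t)=\sum_{j\le t}(\bar H_j-H)\Delta_{j-1}-(\widehat H_t-H)Z_t=2Q[P_t]+O_*(t^{\gamma_0}).
\]
So the sum in \eqref{eq:corrected}, call it $\widetilde\Gamma_t$, equals $\Gamma_t-Q[P_t]+O_*(t^{\gamma_0})$ and is $O_*(t^{1/2})$. By \eqref{eq:decomp}, whenever $\widehat H_t$ is invertible,
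\begin{equation}\label{eq:Ztilde}
t(\tilde x_t-x^*)=M_t+(H^{-1}-\widehat H_t^{-1})\widetilde\Gamma_t+O_*(t^{\gamma_0}).
\end{equation}

We may assume $\delta$ is small. By Markov's inequality and a union bound, with probability $1-O(1/m)$ each $O_*(r_t)$ term above is at most $t^{\delta/3}r_t$ for all integers $t\ge m$. On this event
\[
\|\widehat H_t^{-1}-H^{-1}\|+\|\widehat D_t-D\|\le Ct^{-a/2+\delta/3}.
\]
So the middle term in \eqref{eq:Ztilde}, and the cost of replacing $\widehat D_t$ by $D$ in either statistic, are $O(t^{\gamma_0+2\delta/3})$.

\paragraph{Coupling.}
We use the following result of \citet{gotze2009}. Take $n$ i.i.d.\ centered vectors with nonsingular covariance and finite $p$-th moment, $p>2$. They can be coupled with i.i.d.\ Gaussian vectors of the same covariance so that the maximal difference of the partial sums has $p$-th moment at most $Cn$, with $C$ independent of $n$.

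Apply this to the vectors $H^{-1}\varepsilon_j$ with $p=8/(1-a)$, independently on dyadic blocks, and interpolate by Brownian bridges. This gives a Brownian motion $W$ with covariance $V$ such that $\E\sup_{s\le t}\|M_s-W_s\|^p\le Ct$. With probability $1-O(1/m)$, for all $t\ge m$,
\[
\sup_{s\le t}\|M_s-W_s\|\le Ct^{\gamma_0},\qquad \sup_{s\le t}\|W_s\|\le Ct^{a}.
\]
Finally, $\|(\gK z)(t)\|\le C\sup_{s\le t}\|z_s\|$, so $M$ may be replaced by $W$ in \eqref{eq:Z} and \eqref{eq:Ztilde}. Also $\|\frac{d}{dt}(\gK W)(t)\|\le C\eta_t\sup_{s\le t}\|W_s\|\le C$, so integer times may be replaced by real ones. This proves \eqref{eq:approx1} and \eqref{eq:approx2}. \qed

\subsection{Proof of Lemma \ref{lem:bm}}

\paragraph{Proof of (i).}
Let $z=f(u)+r(u)-N(x)$. We may assume $z>0$. Choose a unit vector $n$ with $N(x)=n^\top x$ and $N(x')\ge n^\top x'$ for all $x'$. Put $v=\sup_{[u,2u]}|f'+r'|\le\lambda(u)/\sqrt u$. Survival implies
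\[
\max_{t\le u}\big\{n^\top(B_{u+t}-B_u)-vt\big\}<z .
\]
The maximum of a Brownian motion with drift $-v$ over $[0,u]$ has density at most $2v+u^{-1/2}$. This proves the first bound.

For the second, apply the strong Markov property at the first time $u'\ge u$ with $N(B_{u'})\ge f(u')-r(u')$. The first bound gives
\[
(q_+-q_-)(u,x)\le\sup_{u'\ge u}2\lambda(u')r(u')/\sqrt{u'} .
\]
Since $s<1/2$, the supremum is at most a constant times the value at $u$.

\paragraph{Proof of (ii).}
First let $N$ be the Euclidean norm or the identity. Inside the region, $q$ solves $\partial_uq+\frac12\Delta q=0$ and takes values in $[0,1]$. By (i) it vanishes continuously on the lateral boundary.

Rescale space by $R_0=\sqrt u/\lambda(u)$ and time by $R_0^2$ around a point $(u,x)$. By Assumption \ref{as:bound}, for a large enough $\lambda$, the rescaled lateral boundary has uniformly bounded derivatives, of order two in time and of every fixed order in space. The interior and boundary Schauder estimates \citep[Chapter IV]{lieberman1996} bound the parabolic $C^{2+1/2}$ norm of the rescaled solution on a smaller cylinder by a constant times its supremum. They involve only times after $u$, so they are uniform down to $u=1$. Scaling back gives the derivative bounds and the continuity. For the maximum norm, $q$ is a product of $k$ one-dimensional survival functions, and the same conclusions follow.

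The gradient bound shows that $\tau^{a/2}\|\nabla q(\tau,B_\tau)\|$ is bounded, so $I_f<\infty$. Since $\alpha<1$, $q(u,\cdot)$ is not identically zero for any $u$. The strong maximum principle then gives $q>0$ inside the region. By Hopf's boundary point lemma \citep[Chapter II]{lieberman1996}, $\nabla q\ne0$ at every smooth boundary point. With positive probability, $1<\tau<\infty$ and $B_\tau$ is such a point. Hence $I_f>0$. \qed

\end{document}
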